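# A Short Derivation of the Influence Function of Robust Principal Component Vectors

Claude

*Autonomous unpublished manuscript*

This note gives a short proof of the main theorem of Kamiya and Eguchi: the formula for the influence function of a principal component vector fitted by a concave loss, together with the Fisher consistency on which it rests. Both follow from one identity, according to which tilting a line away from the principal direction adds, in distribution, a perfect square to the squared residual. No estimating equation, derivative of the weight function or Stein's lemma is used, and the existence of the influence function is proved along the way. Normal and elliptical models are treated by the same argument. An example shows that the centering condition used in the original elliptical derivation cannot be removed.

*AMS classifications:* 62H25, 62F35.

*Key words and phrases:* elliptical distribution; Fisher consistency; influence function; polar decomposition; principal component analysis.

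## 1. INTRODUCTION

Principal component analysis fits a line to data by least squares, and a natural way to protect the fit from outliers is to apply a concave function $\rho$ to each squared residual. Xu and Yuille [11] arrived at a rule of this kind in neural computation, and Higuchi and Eguchi [6] calculated its influence function. Kamiya and Eguchi [7] treated general $\rho$. Their main result is an explicit influence function (Theorem 4.2 there), based on Fisher consistency (Theorem 4.1). Their conclusions on sensitivity and efficiency are drawn from this formula.

The proof in [7] works with an eigenvector equation for a weighted covariance matrix. It classifies the solutions, differentiates the equation under contamination, and removes the resulting terms in $\rho''$ by Stein's lemma. Among later studies, Maronna [8] minimized robust scales of the residuals, and Croux, García-Escudero, Gordaliza, Ruwet and San Martín [4] developed the theory of the trimmed version, including its influence function. Centofanti, Hubert and Rousseeuw [3] obtained influence functions for a cellwise method, again from first-order conditions.

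In the present note we work with the objective function itself. The closest earlier idea is the stochastic optimality property of Boente, Salibián-Barrera and Tyler [2]: for an elliptical vector, the residual from the principal subspace is stochastically smallest. We write the excess residual of any other direction exactly, as one square. The sign of this square gives Fisher consistency. Since the square is already of second order in the tilt, the first derivative of $\rho$ suffices to find the curvature of the objective, and hence the influence function.

Section 2 fixes the notation and Section 3 proves the identity. The results are stated for normal distributions in Section 4 and for elliptical distributions in Section 5. Section 6 compares the argument with the original one. The theorems are proved in the Appendix, using only Sections 2 and 3.

## 2. THE FUNCTIONAL AND THE MODEL

Let $\rho$ be non-decreasing and concave on $[0,\infty)$, with right derivative $\psi$, and let $\rho(0)=0$, $\psi(0)=1$. Then $\rho$ is continuous, subadditive and strictly increasing near $0$. Also $\psi$ is non-increasing, $z\psi(z)\le\rho(z)$, and

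$$
\rho(z')-\rho(z)=\bar\psi\cdot(z'-z)\quad\text{with $\bar\psi$ between $\psi(z)$ and $\psi(z')$.}\tag{1}
$$

For a line $\ell=\mu+\mathbb R\gamma$ in $\mathbb R^p$, where $p\ge2$ and $\|\gamma\|=1$, let $z(\ell,y)$ be half the squared distance from $y$ to $\ell$. For a distribution $G$, the vector $T_\rho(G)$ is the direction $\gamma$ of a line minimizing

$$
L_G(\ell)=\int\rho\{z(\ell,y)\}\,dG(y).
$$

Our statements hold for every choice of minimizer. Convergence of lines means convergence of $(\pm\gamma,\mu)$ with $\mu\perp\gamma$.

Let $\Sigma$ have eigenvalues $\lambda_1>\lambda_2\ge\dots\ge\lambda_p>0$ and orthonormal eigenvectors $\gamma_1,\dots,\gamma_p$. Directions are signed so that $\gamma_1^T\gamma\ge0$. Write $a_j(y)=\gamma_j^Ty$, $\ell_0=\mathbb R\gamma_1$, and

$$
\Gamma_2=(\gamma_2,\dots,\gamma_p),\qquad \Lambda=\operatorname{diag}(\lambda_2,\dots,\lambda_p),\qquad D=\lambda_1I-\Lambda .
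$$

The model $F=E_p(0,\Sigma,f)$ is the law of $X=\sum_j\lambda_j^{1/2}U_j\gamma_j$, where $U$ has a positive density $f(\|u\|^2/2)$. The case $f(z)\propto e^{-z}$ is $N_p(0,\Sigma)$. Put $V=(U_2,\dots,U_p)^T$.

As in [7], the objective $L=L_F$ is taken to be finite, which is automatic under normality or for bounded $\rho$. Since $\frac12\|X\|^2\le z(\mathbb R\gamma_1,X)+z(\mathbb R\gamma_2,X)$, subadditivity gives

$$
E\rho\{c(1+\|U\|^2)\}<\infty\qquad\text{for every }c>0.\tag{2}
$$

## 3. A BASIC IDENTITY

**Lemma 3.1.** *Let $\gamma$ be a unit vector, and put $t=\Gamma_2^T\gamma$, $s=D^{1/2}t$ and $S=\Lambda+ss^T$. There is a $p\times(p-1)$ matrix $H$, whose columns are an orthonormal basis of $\gamma^\perp$, such that*

$$
H^T\Sigma H=S.
$$

*Near $\gamma=\gamma_1$, the matrix $H$ can be taken to depend smoothly on $\gamma$.*

*Proof.* Let $C=\Gamma_2D^{1/2}$ and $P=I-\gamma\gamma^T$, so that $\Sigma=\lambda_1I-CC^T$. The map $PC:\mathbb R^{p-1}\to\gamma^\perp$ acts between spaces of equal dimension. It therefore has a polar decomposition $PC=HN$, with $H$ an isometry onto $\gamma^\perp$ and $N=(C^TPC)^{1/2}=(D-ss^T)^{1/2}$. Then $H^TC=H^TPC=N$, so

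$$
H^T\Sigma H=\lambda_1I-N^2=\Lambda+ss^T.
$$

Near $\gamma_1$, the matrix $N$ is positive definite and $H=PCN^{-1}$ is smooth. ∎

We label the line $\ell=\mu+\mathbb R\gamma$ by $t$ and $m=S^{-1/2}H^T\mu$, so that

$$
z(\ell,y)=\tfrac12\|H^Ty-S^{1/2}m\|^2,\qquad \gamma=(1-\|t\|^2)^{1/2}\gamma_1+\Gamma_2t.\tag{3}
$$

Lines parallel to $\gamma_1$ have $t=0$, lines through the origin have $m=0$, and $(t,m)$ are coordinates near $\ell_0$.

By the lemma, $S^{-1/2}H^TX$ is the image of $U$ under a matrix with orthonormal rows. By spherical symmetry it has the law of $V$, whatever $\gamma$ is. Hence

$$
L(\ell)=L(t,m)=E\rho\Big\{\tfrac12W^T\Lambda W+\tfrac12\big(t^TD^{1/2}W\big)^2\Big\},\qquad W=V-m.\tag{4}
$$

This is the identity on which both theorems depend.

## 4. FISHER CONSISTENCY AND INFLUENCE FUNCTION

Following [7], set

$$
\tilde\psi=\frac{\psi}{E\psi\{z(\ell_0,X)\}},\qquad \lambda_j^*=E\big[\tilde\psi\{z(\ell_0,X)\}\,a_j(X)^2\big],
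$$

where $z(\ell_0,y)=\frac12\sum_{j\ge2}a_j(y)^2$. For $j\ge2$, the number $\lambda_j^*$ is positive, and it is finite because $z\psi(z)\le\rho(z)$. With $F_\varepsilon=(1-\varepsilon)F+\varepsilon\delta_x$, the influence function is

$$
\operatorname{IF}(x;T_\rho,F)=\lim_{\varepsilon\downarrow0}\frac{T_\rho(F_\varepsilon)-T_\rho(F)}{\varepsilon}.
$$

**Theorem 4.1.** *For $F=N_p(0,\Sigma)$, the line $\ell_0$ is the unique minimizer of $L$. In particular, $T_\rho(F)=\gamma_1$.*

**Theorem 4.2.** *For $F=N_p(0,\Sigma)$, the influence function exists at every $x$ for which $\rho$ is differentiable at $z(\ell_0,x)$, and*

$$
\operatorname{IF}(x;T_\rho,F)=\tilde\psi\{z(\ell_0,x)\}\,a_1(x)\sum_{j=2}^p\frac{\lambda_j\,a_j(x)}{\lambda_j^*(\lambda_1-\lambda_j)}\,\gamma_j.\tag{5}
$$

The condition on $x$ says only that the weight $\rho'$ in the formula is defined, one-sidedly at $0$. It is equivalent to continuity of $\psi$ at $z(\ell_0,x)$. Losses with corners, such as $\min(z,\eta)$, are allowed.

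Both theorems are special cases of Theorem 5.1 below.

## 5. EXTENSION TO ELLIPTICAL DISTRIBUTIONS

**Theorem 5.1.** *Let $F=E_p(0,\Sigma,f)$ be as in Section 2.*

(i) *$L$ attains its minimum, and every minimizing line is parallel to $\gamma_1$. Thus $T_\rho(F)=\gamma_1$.*

(ii) *If $f$ is strictly decreasing, then $\ell_0$ is the unique minimizer.*

(iii) *Whenever $\ell_0$ is the unique minimizer, the conclusion of Theorem 4.2 holds.*

Uniqueness is used in (iii) only to ensure that the contaminated minimizers tend to $\ell_0$. The derivation in [7] also uses this: it takes the optimal location to be $0$ and differentiates the minimizer there. Our proof therefore covers every case to which that derivation applies. Positivity of $f$ alone implies neither the centering nor (5), as the following example shows.

*Example.* Take $p=2$ and $\lambda_2=1$, and let $U$ have density proportional to $(1+\|u\|^4)e^{-\|u\|^2/2}$. Then $V$ has density $h(v)\propto(4+2v^2+v^4)e^{-v^2/2}$, which increases strictly with $|v|$ for $|v|\le\sqrt2$. Let $\rho$, smooth or not, increase strictly on $[0,1/50]$ and equal a constant $M$ afterwards. Then

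$$
M-L(0,m)=\int_{-1/5}^{1/5}\{M-\rho(w^2/2)\}\,h(m+w)\,dw,
$$

so $L(0,m)>L(0,1)$ for $|m|\le3/5$. By (i), all minimizing lines have $t=0$ and $|m|>3/5$.

For $x=\gamma_1+\gamma_2/10$, it follows that $L_{F_\varepsilon}=(1-\varepsilon)L+\varepsilon M$ on a neighborhood of these lines. By (6) and (7) below, the minimizers of $L_{F_\varepsilon}$ lie in this neighborhood for small $\varepsilon$, so they also minimize $L$. The influence function at $x$ is thus zero, while the right-hand side of (5) is not.

## 6. RELATION TO THE ESTIMATING-EQUATION PROOF

Identity (4) replaces three parts of the proof in [7].

- It compares every line directly with one parallel to $\gamma_1$, so stationary directions need not be classified and ranked.
- It gives the curvature in terms of $\psi$, so terms in $\psi'$ never arise and need not be integrated away.
- It lets us compare two tilts at the same $m$, so no derivative of the location, the weighted covariance matrix or its eigenvalue is required.

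For elliptical models, solving equation (29) of [7] gives the coefficient of $\tilde\psi a_1a_j\gamma_j$ in the form $\{\lambda_1^*-\lambda_j^*+E(\tilde\psi'a_1^2a_j^2)\}^{-1}$. This agrees with (5) when $\psi$ is continuously differentiable and these expectations are finite. Indeed, the angular derivative

$$
(u_1\partial_j-u_j\partial_1)(\tilde\psi\,u_1u_j)=\tilde\psi\,(u_1^2-u_j^2)+\lambda_j\tilde\psi'u_1^2u_j^2
$$

has mean zero under a spherical law, where $\tilde\psi$ and $\tilde\psi'$ are evaluated at $\frac12\sum_{k\ge2}\lambda_ku_k^2$. Multiplying by $\lambda_1$ gives $\lambda_1^*+E(\tilde\psi'a_1^2a_j^2)=\lambda_1\lambda_j^*/\lambda_j$. This observation only reconciles the two expressions and is not used in the proofs.

## APPENDIX

### Proof of Fisher Consistency

We prove parts (i) and (ii) of Theorem 5.1.

(i) By (2) and dominated convergence, $L$ is continuous. By Fatou's lemma, $L(\ell)\to\sup\rho$ as the distance from $\ell$ to the origin tends to infinity. Moreover, $L(\ell_0)<\sup\rho$, because $L$ is finite and $X$ has a positive density. Therefore

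$$
\{\ell:L(\ell)\le L(\ell_0)+\delta\}\ \text{ is compact for some }\delta>0,\tag{6}
$$

and the minimum is attained.

If $t\ne0$, the added square in (4) is almost surely positive. With positive probability, $W$ is so small that the argument of $\rho$ lies in the initial interval on which $\rho$ increases strictly. Hence $L(t,m)>L(0,m)$, and every minimizer has $t=0$.

(ii) This is a strict form of a special case of Anderson's inequality [1], for which the usual reflection argument suffices. Let $\ell=\mu+\mathbb R\gamma_1$, with $c=a_j(\mu)\ne0$ for some $j\ge2$. Let $\sigma$ be the reflection in the hyperplane $a_j=c/2$, let $B$ be the open side of this hyperplane containing the origin, and let $q$ be the density of $X$. Pairing $y$ with $\sigma y$ gives

$$
L(\ell)-L(\sigma\ell)=\int_B\big[\rho\{z(\ell,y)\}-\rho\{z(\sigma\ell,y)\}\big]\,\big[q(y)-q(\sigma y)\big]\,dy.
$$

On $B$ we have $|a_j(y)|<|a_j(y)-c|$, so the first factor is non-negative and the second is positive. The first is positive near the line $\sigma\ell\subset B$. Thus $\ell$ is not a minimizer. ∎

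### Proof of the Influence Function Formula

We prove part (iii). Write $z_0=z(\ell_0,x)$ and

$$
L_\varepsilon(\ell)=L_{F_\varepsilon}(\ell)=(1-\varepsilon)L(\ell)+\varepsilon\rho\{z(\ell,x)\}.
$$

Since $\rho\ge0$,

$$
L_\varepsilon(\ell)\le L_\varepsilon(\ell_0)\quad\Longrightarrow\quad L(\ell)\le L(\ell_0)+\frac{\varepsilon\rho(z_0)}{1-\varepsilon}.\tag{7}
$$

By (6), minimizers of $L_\varepsilon$ exist for small $\varepsilon$ and stay in a compact set. By (7), their limit points as $\varepsilon\downarrow0$ minimize $L$. Their coordinates therefore satisfy $(t_\varepsilon,m_\varepsilon)\to(0,0)$.

*The model term.* Put $Z=\frac12W^T\Lambda W$. Applying (1) to (4) gives

$$
L(t,m)-L(0,m)=\tfrac12\,t^TD^{1/2}E[\bar\psi\,WW^T]D^{1/2}t,
$$

where $\psi\{Z+\frac12(t^TD^{1/2}W)^2\}\le\bar\psi\le\psi(Z)$. As $(t,m)\to(0,0)$, we have $\bar\psi\to\psi(\frac12V^T\Lambda V)$ almost surely, since $\psi$ has at most countably many discontinuities and $V$ has a density. Also,

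$$
\bar\psi\,\|W\|^2\le 2Z\psi(Z)/\lambda_p\le2\rho(Z)/\lambda_p,
$$

which by (2) has an integrable bound uniform in $\|m\|\le1$. Dominated convergence yields

$$
L(t,m)-L(0,m)=\tfrac12t^TKt+o(\|t\|^2),\qquad K=D^{1/2}E\big[\psi(\tfrac12V^T\Lambda V)VV^T\big]D^{1/2}.\tag{8}
$$

The law of $V$ is invariant under sign changes of its coordinates, so $K$ is diagonal. Its entries are

$$
K_j=E\psi\{z(\ell_0,X)\}\cdot\frac{\lambda_j^*(\lambda_1-\lambda_j)}{\lambda_j}>0,\qquad j=2,\dots,p.\tag{9}
$$

*The contamination term.* By (3) and Lemma 3.1, $r(t,m)=z(\ell,x)$ is smooth near $(0,0)$. Since $r(t,0)=\frac12\{\|x\|^2-(\gamma^Tx)^2\}$, its gradient in $t$ at $(0,0)$ is $-a_1(x)\Gamma_2^Tx$. By the mean value theorem, (1) and the continuity of $\psi$ at $z_0$, as $(t,m)\to(0,0)$,

$$
\rho\{r(t,m)\}-\rho\{r(0,m)\}=-b^Tt+o(\|t\|),\qquad b=\psi(z_0)\,a_1(x)\,\Gamma_2^Tx.\tag{10}
$$

*Completing the square.* We finish with a comparison familiar from the asymptotic theory of $M$-estimators (Pollard [9, Chapter VII], van der Vaart [10, Section 5.3]). Let $v=K^{-1}b$. By (8) and (10), as $(t,m,\varepsilon)\to0$,

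$$
L_\varepsilon(t,m)-L_\varepsilon(0,m)=\tfrac12(t-\varepsilon v)^TK(t-\varepsilon v)-\tfrac12\varepsilon^2v^TKv+o(\|t\|^2+\varepsilon^2).
$$

Insert this in both sides of $L_\varepsilon(t_\varepsilon,m_\varepsilon)\le L_\varepsilon(\varepsilon v,m_\varepsilon)$. The term $L_\varepsilon(0,m_\varepsilon)$ cancels, and since $K$ is positive definite,

$$
\|t_\varepsilon-\varepsilon v\|^2=o(\|t_\varepsilon\|^2+\varepsilon^2)=o(\|t_\varepsilon-\varepsilon v\|^2+\varepsilon^2).
$$

Thus $t_\varepsilon=\varepsilon v+o(\varepsilon)$, and (3) gives

$$
T_\rho(F_\varepsilon)=\gamma_1+\varepsilon\,\Gamma_2K^{-1}b+o(\varepsilon).
$$

By (9) and (10), $\Gamma_2K^{-1}b$ is the right-hand side of (5). ∎
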